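# ON THE OPTIMAL RATE FOR ESTIMATING A COVARIANCE FUNCTION FROM RANDOMLY TIMED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

A short-range dependent stationary process is observed without error at $n$ independent random times in an interval of length $\lambda\le n$. The design density is unknown, but has a known positive lower bound and is Hölder continuous of order greater than $1/2$. We determine, up to constants, the minimax mean squared error for estimating the covariance at a fixed nonzero lag. It depends on the smoothness of the covariance at that lag, and also on an index $s\in[0,2]$ such that increments over distance $u$ are $O(|u|^{s/2})$ in $L^4$. If $s>3/2$, the parametric rate $\lambda^{-1/2}$ is attained even when $n=\lambda$, where kernel smoothing is slower by a power of $\lambda$. The threshold $3/2$ is sharp. Under further moment and dependence conditions, which hold in the Gaussian case, a positive semidefinite estimator attains this parametric rate uniformly on bounded sets of lags.

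*AMS subject classifications.* Primary 62G05; secondary 62C20, 62M10.

*Key words and phrases.* Covariance, irregular sampling, minimax rate, multilevel estimator, positive semidefinite, stationary process.

## 1. Introduction

When a stationary process $X$ is recorded at random times, no two observations are separated by exactly the lag $t$ at which its covariance $\rho$ is wanted. The usual remedy is to average products of centred observations over pairs whose separation is within a bandwidth $h$ of $t$. Hall, Fisher and Hoffmann (1994), hereafter HFH, studied this kernel estimator when $n$ time points are spread over a range $\lambda$, and $n/\lambda$ grows at least like a power of $n$. Their Theorem 3.1 gives a mean squared error of size $h^4+\lambda^{-1}$ at a nonzero lag near which $\rho$ has two derivatives (but see Remark 3.2 below). Their Theorem 3.2 gives the uniform rate $\lambda^{-1/2+1/(2\alpha)}$ for a positive semidefinite modification, when $\rho$ has compact support and its spectrum decays like $|\theta|^{-\alpha}$.

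Hall and Patil (1994) extended the method to random fields, and Subba Rao (2018) constructed a nonnegative definite estimator in the Fourier domain. Poisson sampling at fixed intensity, for which $n$ and $\lambda$ have the same order, was treated by Masry (1983), Karr (1986) and Li, Genton and Sherman (2008). In that setting the one-dimensional kernel estimator has variance of order $(\lambda h)^{-1}$, which leads to the rate $\lambda^{-2/5}$ for twice differentiable $\rho$. For functional data, too, upper bounds pass from nonparametric to parametric size as sampling becomes dense [Li and Hsing (2010), Hu and Dette (2027)]. Bilchouris and Olenko (2026) describe the estimators in current use. We know of no published work that finds the optimal rate in the model of HFH, or that reaches the parametric rate at a fixed nonzero lag with bounded sampling intensity and finite smoothness.

We do both, for random designs with $\nu=n/\lambda\ge1$ and a design density that is positive and sufficiently Hölder continuous. Suppose that $X$ satisfies the short-range dependence conditions of HFH, that $\|X(u)-X(0)\|_4^2=O(|u|^s)$ with $0\le s\le2$, and that $\rho$ has smoothness $\beta$ at $t$, where $\beta\ge s$ and $\beta>0$. Theorem 3.1 shows that the minimax mean squared error is of exact order $\lambda^{-1}+\delta^2$, where

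$$
\delta=\begin{cases}
(\lambda\nu^{2+2s})^{-\beta/(2\beta+1)}, & 0\le s<1,\\
(\lambda\nu^{4}\log^2\lambda)^{-\beta/(2\beta+1)}, & s=1,\\
(\lambda\nu^{4})^{-\beta/(2\beta+3-2s)}, & 1<s<3/2,\\
(\lambda\nu^{4}/\log\lambda)^{-1/2}, & s=3/2,\\
0, & 3/2<s\le2.
\end{cases}\tag{1.1}
$$

The assumptions of HFH on the process correspond to $s=0$, $\beta=2$. If the process is Gaussian and $\rho$ is twice differentiable at the origin as well, then $s=2$. In that case one observation per unit of time gives the same rate as a continuous record. Theorem 3.2 treats positive semidefinite estimation. For Gaussian processes and the present designs, it improves the uniform rate of HFH for every $\alpha>1$, and gives $\lambda^{-1/2}$ for all $n\ge\lambda$ when $\alpha>5/2$.

The gain comes from close pairs of time points. There are about $\lambda\nu^4h^3$ ways to choose two pairs, each of width $h$, whose separation is within $h$ of $t$. The product of the two increments has size $h^s$. Averaging such products, we can estimate the change in smoothing bias between bandwidths $2h$ and $h$ with variance about $h^{2s-3}/(\lambda\nu^4)$. When $s>3/2$ this decreases with $h$, so the bias can be removed one scale at a time at bounded total cost.

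The value of close pairs in parametric covariance estimation is well known [Stein (1999), Diggle and Lophaven (2006)]. We borrow the telescoping of bias corrections from multilevel Monte Carlo [Giles (2008), Rhee and Glynn (2015)]. Multiplying estimates from independent subsamples is the device of cross-fitting [e.g., Newey and Robins (2018)]. Our lower bound uses Le Cam's two-point method, with a decomposition of the covariance matrix that limits the information carried by close pairs.

Section 2 constructs the estimators. Section 3 states and discusses the theorems, and Section 4 proves them.

## 2. The estimators

The data are $(t_i,X(t_i))$, $1\le i\le n$, where $t_i=\lambda U_i$. The $U_i$ are independent of each other and of $X$, and have a density $p$ on $[0,1]$ satisfying

$$
p\ge p_0>0,\qquad |p(x)-p(y)|\le p_1|x-y|^\gamma\quad(x,y\in[0,1]),\qquad \tfrac12<\gamma\le1.\tag{2.1}
$$

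Of these quantities only $\lambda$ and $p_0$ need be known. We estimate $\rho$ on a fixed interval $[0,T]$.

First we extract two nearly homogeneous subsamples. Divide $[0,\lambda]$ into $m=\lceil n/\log^2n\rceil$ equal cells and put $\omega=p_0\nu/4$. For each cell, draw independent Poisson variables $N_1,N_2$ with mean $\omega\lambda/m$. Taking the points of that cell in order of their indices, assign the first $N_1$ to a set $\Pi_1$ and the next $N_2$ to a set $\Pi_2$. If any cell has too few points, put $\widehat\rho=0$.

Let $K$ be a continuously differentiable function on $\mathbb R$, supported in $[\frac12,1]$, with $\int K=1$ and $\int(u-\frac34)^kK(u)\,du=0$ for integers $1\le k<\beta$. Put $K_j(u)=2^j\nu K(2^j\nu u)$. For $\Pi=\Pi_1$ or $\Pi_2$, and $0\le j<k$, define

$$
Y_0(x)=\omega^{-1}\sum_{u\in\Pi}K_0(u-x)X(u),
$$

$$
Y_{jk}(x)=\omega^{-2}\sum_{u,v\in\Pi}K_k(u-x)K_j(v-x)\{X(u)-X(v)\}.
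$$

Put $h_*=\delta^{1/\beta}$ if $s<3/2$, and $h_*=n^{-1/3}/\nu$ if $s\ge3/2$. Let $J$ be the least integer $J\ge2$ such that $2^{-J}\le\nu h_*$, and define

$$
\widehat X=\begin{cases}
Y_0+Y_{0J}, & s<1,\\
Y_0+(J-1)^{-1}\sum_{j=1}^{J-1}(Y_{0j}+Y_{jJ}), & s=1,\\
Y_0+\sum_{j=1}^{J}Y_{j-1,j}, & s>1.
\end{cases}\tag{2.2}
$$

Write $\widehat X_i$ for the version computed from $\Pi_i$, and put $\widehat\mu_i=(\omega\lambda)^{-1}\sum_{u\in\Pi_i}X(u)$. Let $\ell$ be the largest multiple of $1/\nu$ not exceeding $\lambda-T-1$, and put

$$
Q(t)=\ell^{-1}\int_0^\ell\widehat X_1(x)\widehat X_2(x+t)\,dx.
$$

Our estimator $\widehat\rho(t)$ is $Q(t)-\widehat\mu_1\widehat\mu_2$, truncated to $[-n,n]$. When $1<\beta=s\le2$ we have $\nu h_*=n^{-1/3}$, so a single estimator serves all these values of $s$.

Finally, let $\mathcal P$ be the class of real, even, continuous, positive semidefinite functions on $\mathbb R$. If $\rho$ is known to vanish outside $[-T,T]$, impose that restriction on $\mathcal P$ too. Write $\|f\|_{[0,T]}=\sup_{0\le t\le T}|f(t)|$, and fix a sequence that is dense in $\mathcal P$ for this seminorm. Let $\widetilde\rho$ be its first member satisfying

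$$
\|\widetilde\rho-\widehat\rho\|_{[0,T]}\le\inf_{f\in\mathcal P}\|f-\widehat\rho\|_{[0,T]}+n^{-1}.\tag{2.3}
$$

## 3. Asymptotic theory

Let $X$ be jointly measurable and strictly stationary, with mean $\mu$ and covariance $\rho$. Put $Z=X-\mu$ and

$$
g(u,v,w)=\operatorname{cov}\{Z(0)Z(v),\,Z(w)Z(w+u)\}.
$$

We write $\|\cdot\|_q$ for the $L^q$ norm and $f^\dagger$ for the Fourier transform of $f$. Let $\mathcal C=\mathcal C(s,\beta,M,t)$ be the class of such processes for which

$$
\|X(0)\|_4\le M,\qquad\int|\rho|\le M,\qquad\sup_{u,v}\int|g(u,v,w)|\,dw\le M,\tag{3.1}
$$

$$
\|X(u)-X(0)\|_4^2\le M|u|^s\quad\text{for all }u\ne0,\tag{3.2}
$$

and, for some polynomial $P$ of degree less than $\beta$,

$$
|\rho(t+u)+\rho(t-u)-P(u)|\le M|u|^\beta\quad\text{for all }u.\tag{3.3}
$$

If $\beta=s>0$, then (3.2) implies (3.3) at every $t$, since

$$
2\rho(t)-\rho(t+u)-\rho(t-u)=E[\{X(u)-X(0)\}\{X(t+u)-X(t)\}].
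$$

Thus nothing is lost by taking $\beta\ge s$.

Expectations below are taken over the process, the design and any randomization. As a benchmark we use the estimator available from a continuous record with known mean,

$$
\overline\rho(t)=\lambda^{-1}\int_0^\lambda Z(x)Z(x+t)\,dx.
$$

**Theorem 3.1.** *Fix $0<t\le T$, $M>0$, $0\le s\le2$ and $\beta>0$ with $\beta\ge s$. Assume (2.1), and define $\delta$ by (1.1). There are positive constants $c,C,\lambda_0$, depending only on $t,T,M,s,\beta,p_0,p_1,\gamma$ and $K$, such that for all $n\ge\lambda\ge\lambda_0$,*

$$
\sup_{X\in\mathcal C}E\{\widehat\rho(t)-\rho(t)\}^2\le C(\lambda^{-1}+\delta^2),\tag{3.4}
$$

*while every estimator $\check\rho(t)$ satisfies*

$$
\sup_{X\in\mathcal C}P\{|\check\rho(t)-\rho(t)|\ge c(\lambda^{-1/2}+\delta)\}\ge\tfrac14.\tag{3.5}
$$

*Hence the minimax mean squared error is of exact order $\lambda^{-1}+\delta^2$. Result (3.5) holds even if $p$ is known and $X$ is known to be Gaussian, with zero mean and compactly supported covariance.*

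*Suppose further that $X\in\mathcal C$ is fixed, and that $\int|g(u,v,w)-g(t,t,w)|\,dw\to0$ as $u,v\to t$. If $\lambda\to\infty$, $\nu\to\infty$ and $\lambda\delta^2\to0$, then*

$$
\widehat\rho(t)=\overline\rho(t)+o_p(\lambda^{-1/2}).\tag{3.6}
$$

**Remark 3.1.** Within the range $n\ge\lambda$, the rate $\lambda^{-1/2}$ is attainable uniformly over $\mathcal C$ if and only if $n/\lambda$ is at least of the following order.

| Index | Least order of $n/\lambda$ |
|---|---|
| $0\le s<1$ | $\lambda^{1/\{4\beta(1+s)\}}$ |
| $s=1$ | $\lambda^{1/(8\beta)}(\log\lambda)^{-1/2}$ |
| $1<s<3/2$ | $\lambda^{(3-2s)/(8\beta)}$ |
| $s=3/2$ | $(\log\lambda)^{1/4}$ |
| $3/2<s\le2$ | $1$ |

For example, take $n=\lambda$ and $\beta=2$. The optimal rate is the familiar $n^{-2/5}$ for $s<1$. It is $n^{-2/(7-2s)}$ for $1<s<3/2$, and $n^{-1/2}$ for $s>3/2$.

**Remark 3.2.** For $s=0$ and $\beta=2$ the table requires $n$ to be of order at least $\lambda^{9/8}$, whereas Theorem 3.1 of HFH permits smaller $n$. Their expansion omits a term of order $\lambda/(n^2h)$.

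To see this, let $X$ be Gaussian with $\rho(u)=e^{-u^2}$. The products $Z(t_i)Z(t_j)$ have variance at least 1 and are positively correlated. A weighted average of $N$ of them therefore has variance at least $1/N$, and for the kernel estimator at $t\ne0$ we have $N=O_p(n^2h/\lambda)$. Centring at the sample mean alters the estimator by only $O_p(\lambda^{-1/2})$ in $L^2$, conditionally on the design. The choice $n\asymp\lambda^{1.05}$, $h=\lambda^{-0.3}$ meets the conditions of HFH, yet gives mean squared error of order at least $\lambda^{-0.8}$.

**Remark 3.3.** By dominated convergence, $\lambda\operatorname{var}\overline\rho(t)\to\int g(t,t,w)\,dw$. The variance constant in HFH equals this quantity multiplied by $\int p^4/(\int p^2)^2$, a factor that exceeds 1 unless $p$ is uniform. So (3.6) improves the constant as well. When $s>3/2$ it applies however slowly $n/\lambda$ diverges. The continuity condition on $g$ holds for every Gaussian member of $\mathcal C$, because translation is continuous in $L^2(\mathbb R)$.

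**Remark 3.4.** Our design assumptions differ from those of HFH. They condition on the time points, allow more general densities, and include regular grids. A grid has no close pairs, and our theorems do not apply to it. Like HFH, we assume that there is no measurement error.

We turn to the positive semidefinite estimator. Assume that for each $q\ge2$,

$$
\|X(0)\|_q\le M_q,\qquad\|X(u)-X(0)\|_q^2\le M_q|u|^s\quad(u\neq0),\tag{3.7}
$$

and that the continuous record gives the parametric rate uniformly:

$$
E\sup_{-1\le u\le T+1}|\overline\rho(u)-\rho(u)|\le M\lambda^{-1/2}.\tag{3.8}
$$

**Theorem 3.2.** *Let $s,\beta$ be as in Theorem 3.1. Assume (2.1), (3.1), (3.7) and (3.8), and that (3.3) holds at every $t\in[0,T]$. Then for each $\varepsilon>0$ and all $n\ge\lambda\ge\lambda_0$, the positive semidefinite estimator $\widetilde\rho$ satisfies*

$$
E\sup_{|t|\le T}|\widetilde\rho(t)-\rho(t)|\le C(\lambda^{-1/2}+n^\varepsilon\delta).\tag{3.9}
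$$

*Here $C$ and $\lambda_0$ depend only on $\varepsilon$, $K$ and the constants in the assumptions. In particular, the bound is $C\lambda^{-1/2}$ when $s>3/2$. If $\rho$ is known to vanish outside $[-T,T]$, the supremum may be taken over the whole line.*

**Remark 3.5.** Let $X$ be Gaussian and satisfy (3.1) and (3.2) with $s>0$. Then (3.7) is immediate, and (3.8) holds with a larger $M$. Indeed, for $u,v\in[-1,T+1]$, the covariance of $Z(0)\{Z(u)-Z(v)\}$ with its translate by $w$ is a sum of two products. Each has one factor of size $O(|u-v|^{s/2})$ and one factor with bounded $L^1(dw)$ norm. Hence

$$
\|(\overline\rho-\rho)(u)-(\overline\rho-\rho)(v)\|_q\le C_q\lambda^{-1/2}|u-v|^{s/4}
$$

for $q=2$. The same follows for all $q$, since the $L^q$ norms are equivalent on the second Wiener chaos [Janson (1997), Theorem 5.10]. Kolmogorov's continuity criterion now gives (3.8).

**Remark 3.6.** Suppose that $X$ is Gaussian and that, as in Theorem 3.2 of HFH, $\rho$ vanishes outside $[-T,T]$ and $\rho^\dagger(\theta)\asymp(1+|\theta|)^{-\alpha}$.

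If $\alpha>5/2$, then (3.2) holds with some $s>3/2$, and our uniform rate is $\lambda^{-1/2}$. If $1<\alpha\le5/2$, take $\beta=s=\alpha-1$. Then $\delta=O(n^{-s/(2s+1)})$, so for small $\varepsilon$ our bound is smaller by a power of $\lambda$ than their rate $\lambda^{-s/(2s+2)}$.

For Gaussian processes with $\beta=s$, (3.5) shows that (3.9) is minimax optimal apart from the factor $n^\varepsilon$. We have not determined the exact uniform rate in the cases where that factor matters.

## 4. Proofs

Throughout, $\lambda$ is sufficiently large, and $c,C$ are positive constants with the dependence allowed in the theorems. Put

$$
z_j=2^{-j},\qquad z=z_J,\qquad h=z/\nu,\qquad\overline Z=\lambda^{-1}\int_0^\lambda Z.
$$

We use the Mecke formula [Last and Penrose (2017), Theorem 4.4]: if $\Pi$ is a Poisson process of intensity $\omega$, and the sum is over distinct points of $\Pi$, then for nonnegative or integrable $f$,

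$$
E\sum f(u_1,\dots,u_k,\Pi)=\omega^k\int Ef(u_1,\dots,u_k,\Pi\cup\{u_1,\dots,u_k\})\,du_1\cdots du_k.
$$

### 4.1. Proof of Theorem 3.1

Steps (i)–(iv) prove (3.4) and (3.6). Steps (v)–(viii) prove (3.5).

*Step (i): Reduction to homogeneous Poisson sampling.* The number of time points in a cell is binomial with mean at least $p_0n/m$. The number requested is Poisson with mean $p_0n/(2m)$. By Chernoff's bounds, the probability that some cell has too few points is at most $2m\exp(-c\log^2n)$.

Generate the design by first drawing cell labels, and then reading the positions within each cell from an infinite i.i.d. sequence. Reading $\Pi_1,\Pi_2$ from the same sequences defines them even when a cell has too few points. So defined, they are independent Poisson processes with intensity $\omega p_*(u)$, where $p_*(u)$ is $p(u/\lambda)$ divided by its average over the cell containing $u$. We have $\int_0^\lambda(p_*-1)=0$ and $|p_*-1|\le e_n:=Cm^{-\gamma}$.

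Let $P_0$ be the law under which both intensities equal $\omega$. The likelihood ratio with respect to $P_0$ is $\Lambda=\prod_{u\in\Pi_1\cup\Pi_2}p_*(u)$. Take $k=n^{-1/2}e_n^{-1}$, which exceeds $n^c$ because $\gamma>1/2$. Then

$$
E_0\Lambda^k=\exp\Big\{2\omega\int_0^\lambda(p_*^k-1)\Big\}\le\exp(Cnk^2e_n^2)\le C,
$$

and so $E_0(\Lambda;\Lambda>2)\le C2^{-k}$. Every event $A$ determined by $X$ and $\widehat\rho$ therefore satisfies

$$
P(A)\le2P_0(A)+Cn^{-4},\tag{4.1}
$$

where under $P_0$ the estimator is always computed from $\Pi_1,\Pi_2$.

Since $|\widehat\rho-\rho|\le2n$, it suffices to prove (3.4), (3.6) and the uniform bound for $\widehat\rho$ under $P_0$. Truncation does not increase the error, and in the setting of (3.6) it will be inactive with probability tending to 1. For these bounds we therefore work under $P_0$, ignore truncation, and extend the Poisson processes to the whole line.

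*Step (ii): The conditional mean.* Put $X_j(x)=\int K_j(u)X(x+u)\,du$. The Mecke formula gives $E(Y_0\mid X)=X_0$ and $E(Y_{jk}\mid X)=X_k-X_j$. Hence $E(\widehat X\mid X)=X_J$ in each case of (2.2). Since $\widehat X_1$ and $\widehat X_2$ are independent given $X$,

$$
E\{Q(t)\mid X\}=\iint K_J(u)K_J(v)\Big\{\ell^{-1}\int_u^{\ell+u}X(x)X(x+t+v-u)\,dx\Big\}\,du\,dv.
$$

Put $T_1=2T+3$, and let $\mathcal E$ be the set of points within $T_1$ of $0$ or $\lambda$. Uniformly in $u,v\in[0,1]$ and $t\in[0,T]$, the expression in braces differs from $\overline\rho(t+v-u)+2\mu\overline Z+\mu^2$ by at most

$$
C\lambda^{-1}\int_{\mathcal E}(X^2+\mu^2)+C\lambda^{-2}\int_{-T_1}^{\lambda+T_1}X^2.
$$

This bound has $L^2$ norm $O(\lambda^{-1})$.

Given $X$, the $k$th cumulant of $\widehat\mu_i$ is $(\omega\lambda)^{1-k}\lambda^{-1}\int_0^\lambda X^k$. Therefore $\|\widehat\mu_i-\mu-\overline Z\|_4\le Cn^{-1/2}$. Writing $L(y)=\int K_J(u)K_J(u+y)\,du$ and $D=Q-E(Q\mid X)$, we obtain

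$$
\widehat\rho(t)=\int L(y)\overline\rho(t+y)\,dy-\overline Z^2+D(t)+r(t),\tag{4.2}
$$

where $\|\sup_{0\le t\le T}|r(t)|\|_2\le C(n^{-1/2}+\lambda^{-1})$.

The function $L$ is even and supported in $[-h,h]$. Also $\int L=1$, $\int|L|\le C$, and the moments of $L$ of orders $1\le k<\beta$ vanish. Since $P(0)=2\rho(t)$ in (3.3),

$$
\Big|\int L(y)\rho(t+y)\,dy-\rho(t)\Big|\le Ch^\beta.\tag{4.3}
$$

Finally, integrating $g$ and $\rho$ and using (3.1),

$$
\sup_u\operatorname{var}\overline\rho(u)\le M/\lambda,\qquad E\overline Z^2\le M/\lambda,\qquad\operatorname{var}(\overline Z^2)\le4M/\lambda.\tag{4.4}
$$

*Step (iii): The variance due to sampling.* We show that

$$
ED(t)^2\le Cn^{-1}(1+\nu^{-2s}V_0),\qquad
V_0=\begin{cases}
z^{-1},&s<1,\\
J^{-2}z^{-1},&s=1,\\
z^{2s-3},&1<s<3/2,\\
J,&s=3/2,\\
1,&s>3/2.
\end{cases}\tag{4.5}
$$

In this step we measure time in units of $1/\nu$, keeping the same notation. Then $\omega=p_0/4$, the lag is $\tau=\nu t$, and $\ell$ is an integer of order $n$. The kernel $K_j$ is bounded by $C/z_j$ and supported in $I_j=[z_j/2,z_j]$. Condition (3.2) becomes

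$$
\|X(u)-X(v)\|_4\le C\nu^{-s/2}|u-v|^{s/2}.
$$

Put $\xi_i=\int_{i-1}^i\widehat X_1(x)\widehat X_2(x+\tau)\,dx$. This involves only the points of $\Pi_1$ and $\Pi_2-\tau$ in $[i-1,i+1]$. Given $X$, the $\xi_i$ with indices of the same parity are therefore independent. Let $R(x,y)=E\{\widehat X(x)\widehat X(y)\mid X\}$. By stationarity and the Cauchy–Schwarz inequality,

$$
ED(t)^2\le\frac Cn E\xi_1^2=\frac Cn\int_0^1\!\!\int_0^1E\{R(x,y)R(x+\tau,y+\tau)\}\,dx\,dy\le\frac Cn\int_{-1}^1\|R(0,y)\|_2^2\,dy.\tag{4.6}
$$

We may write

$$
\widehat X(x)-Y_0(x)=\omega^{-2}\sum_{u,v\in\Pi}\Delta_x(u,v),\qquad\Delta_x(u,v)=W(u-x,v-x)\{X(u)-X(v)\},
$$

where $W$ is the combination of products $K_k(u)K_j(v)$ specified by (2.2). Note that $W(u,v)=0$ unless $0<u<v\le1$. Put

$$
\Gamma_x(u)=K_0(u-x)X(u)+\int\{\Delta_x(u,v)+\Delta_x(v,u)\}\,dv.
$$

Sort the terms of $\widehat X(x)\widehat X(y)$ according to whether the two factors share no, one or two points. The Mecke formula gives

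$$
R(x,y)=X_J(x)X_J(y)+\omega^{-1}\int\Gamma_x\Gamma_y+\omega^{-2}\iint\Delta_x\Delta_y.\tag{4.7}
$$

Define

$$
F(u,v)=|W(u,v)|\,|v|^{s/2},\qquad H(u)=\Big\{\int F(u,v)^2\,dv\Big\}^{1/2}+\int F(v,u)\,dv,
$$

and $H_1=|K_0|+\nu^{-s/2}H$. Then $\|\Delta_0(u,v)\|_4\le C\nu^{-s/2}F(u,v)$ and $\|\Gamma_0(u)\|_4\le CH_1(u)$. Apply the inequalities of Minkowski and Hölder to (4.7), and Cauchy–Schwarz in $v$ to its last term. This gives

$$
\|R(0,y)\|_2\le C+C\int H_1(u)H_1(u-y)\,du.
$$

Let $V(f)=\int\{\int f(u)f(u-y)\,du\}^2dy$. By Plancherel's identity $V(f)=(2\pi)^{-1}\int|f^\dagger|^4$, so $V^{1/4}$ is a norm. By Young's inequality $V(f)\le\|f\|_{4/3}^4$. In view of (4.6), it remains to prove $V(H)\le CV_0$. Put $I=[z/2,1]$.

If $s<1$, then $F\le Cz^{-1}1_{I_J}(u)1_{I_0}(v)$. Hence $H\le C(z^{-1}1_{I_J}+1_{I_0})$, and Young's inequality gives $V(H)\le Cz^{-1}$.

If $s=1$, then

$$
F(u,v)\le CJ^{-1}\{u^{-1}1_I(u)1_{I_0}(v)+z^{-1}1_{I_J}(u)v^{-1/2}1_I(v)\}.
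$$

Since $\int_Iv^{-1}dv\le CJ$, we have $H(u)\le C\{1_{I_0}(u)+J^{-1/2}u^{-1}1_I(u)\}$. Young's inequality gives $V(H)\le C(1+J^{-2}z^{-1})\le CV_0$.

If $s>1$, then $F\le C\sum_{j=1}^Jz_j^{s/2-2}1_{I_j}(u)1_{I_{j-1}}(v)$, and so $H(u)\le Cu^{(s-3)/2}1_I(u)$. For $1<s<2$,

$$
\int H(u)H(u-y)\,du\le C\int_{z/2}^\infty\{u(u+|y|)\}^{(s-3)/2}du\le C\max(|y|,z)^{s-2}.
$$

Thus $V(H)\le C\int_0^1\max(y,z)^{2s-4}dy\le CV_0$. For $s=2$, the bound on $H$ is dominated by that for $s=7/4$. This proves (4.5).

*Step (iv): Mean squared error.* We claim that

$$
h^{2\beta}+n^{-1}\nu^{-2s}V_0\le C(n^{-1}+\delta^2).\tag{4.8}
$$

If $s\ge3/2$, then $h^{2\beta}\le h^3\le n^{-1}$. The claim follows, using $J\le C(\log\lambda+\log\nu)$ when $s=3/2$.

If $s<3/2$, then (1.1) gives

$$
\delta^2=h_*^{2\beta}=\begin{cases}
(\lambda\nu^{2+2s}h_*)^{-1},&s<1,\\
(\lambda\nu^4h_*\log^2\lambda)^{-1},&s=1,\\
(\lambda\nu^4h_*^{3-2s})^{-1},&1<s<3/2.
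\end{cases}\tag{4.9}
$$

Always $h\le h_*$. If $J=2$, then $V_0\le C$ and (4.8) holds. If $J>2$, then $h>h_*/2$, and (4.8) follows from (4.9) for $s\ne1$.

For $s=1$, the second term in (4.8) equals $(\lambda\nu^4hJ^2)^{-1}$. It is at most $n^{-1}$ when $z\ge\nu^{-2}$. Otherwise $z^{3/2}<h\le\lambda^{-1/(2\beta+1)}$, so $J\ge c\log\lambda$, and (4.9) again gives (4.8).

Result (3.4) follows from (4.2)–(4.5) and (4.8). Under the assumptions for (3.6), the same formulae show that

$$
\widehat\rho(t)-\overline\rho(t)=\int L(y)\{(\overline\rho-\rho)(t+y)-(\overline\rho-\rho)(t)\}\,dy+o_p(\lambda^{-1/2}).
$$

Moreover,

$$
\lambda\operatorname{var}\{\overline\rho(u)-\overline\rho(t)\}\le\int|g(u,u,w)-g(u,t,w)-g(t,u,w)+g(t,t,w)|\,dw,
$$

which tends to 0 as $u\to t$. Since $h\to0$, (3.6) follows.

*Step (v): The lower bound $\lambda^{-1/2}$.* Consider two centred Gaussian processes with covariances $\rho_0,\rho_1$. Let $\mathcal K$ be the Kullback–Leibler divergence of the law of the data under $\rho_1$ from that under $\rho_0$. It is the mean of the divergence conditional on the design.

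If $\mathcal K\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then errs by at least $|\rho_1(t)-\rho_0(t)|/2$, with probability at least $1/4$, under one of the two laws [Tsybakov (2009), Chapter 2]. It is enough that the processes satisfy (3.1)–(3.3) with some fixed constant in place of $M$, since both can be multiplied by a small constant. For Gaussian processes $\int|g|\,dw\le2\int\rho^2$.

Write $\preceq$ for the semidefinite order and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. If $S$ is positive definite and $\pm B\preceq S/2$, then

$$
\operatorname{KL}\{N(0,S+B),N(0,S)\}\le\tfrac12\|S^{-1/2}BS^{-1/2}\|_F^2,\tag{4.10}
$$

because $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

Let $\psi\ge0$ be even, infinitely differentiable and supported in $[-\frac12,\frac12]$, with $\int\psi^2=1$. Put $\phi=\psi*\psi$. Then $\phi(0)=1$, $\phi$ vanishes outside $(-1,1)$, and $\phi^\dagger$ is nonnegative and positive near 0. In particular, $\phi$ gives nonsingular covariance matrices at distinct points.

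Put $\chi(u)=\phi(u-t)+\phi(u+t)$, and take

$$
\rho_0=\phi,\qquad\rho_1=\phi+\eta\,\phi*\chi,\qquad\eta=c\lambda^{-1/2}.
$$

For small $\eta$ both are covariances. Their supports and derivatives are uniformly bounded, so they satisfy (3.1)–(3.3) with a fixed constant. Also $\rho_1(t)-\rho_0(t)\ge\eta\int\phi^2$.

Define $A:L^2[-1,\lambda+1]\to\mathbb R^n$ by $(Af)_i=\int\psi(t_i-x)f(x)\,dx$. Let $\Xi$ be the operator on $L^2[-1,\lambda+1]$ with kernel $\chi(x-y)$, so that $\|\Xi\|_F^2\le C\lambda$. The two covariance matrices are $AA^*$ and $AA^*+\eta A\Xi A^*$, and $(AA^*)^{-1/2}A$ is a contraction. For small $c$, (4.10) gives $\mathcal K\le\eta^2\|\Xi\|_F^2/2\le1/2$.

This proves (3.5) when $\delta^2\le\lambda^{-1}$. From now on assume $\delta^2>\lambda^{-1}$, so that $s\le3/2$.

*Step (vi): Two covariances that differ near $t$.* Put $a_0=\min(1,t/8)$ and $a_j=2^{-j}a_0$. Let $\mathcal J$ be a finite set of nonnegative integers, with only one element if $s<3/2$. Let $\eta>0$ satisfy

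$$
\eta\sum_{j\in\mathcal J}a_j^{-\beta}\le\tfrac14.\tag{4.11}
$$

Both will be chosen in Step (viii). Define

$$
\rho_*(u)=\sum_{j\ge0}a_j^s\phi(u/a_j),
$$

except that when $s=0$ we retain only the term with $j\in\mathcal J$. Put $\rho_0=2\rho_*$ and

$$
\rho_1(u)=\rho_0(u)+\eta\sum_{j\in\mathcal J}[\phi\{(u-t)/a_j\}+\phi\{(u+t)/a_j\}].
$$

Then $\rho_1(t)-\rho_0(t)=\eta|\mathcal J|$.

Since $\beta\ge s$, (4.11) gives $\eta\le a_j^s/4$ for $j\in\mathcal J$. Hence $|\rho_1^\dagger-\rho_0^\dagger|\le\rho_0^\dagger/4$, and $\rho_1$ is a covariance. Both covariances are uniformly bounded and vanish outside $[-t-1,t+1]$, which gives (3.1). Condition (3.2) follows from the spectral comparison and

$$
\rho_*(0)-\rho_*(u)\le C\sum_ja_j^s\min(1,u^2/a_j^2)\le C|u|^s.
$$

For (3.3), note that $\rho_0(t\pm u)$ and the terms centred at $-t$ are bounded and vanish for $|u|\le t/2$. Also, $\phi(x)$ differs from its Taylor polynomial of degree $\lceil\beta\rceil-1$ by at most $C|x|^\beta$. Thus (4.11) controls the remaining terms.

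*Step (vii): The divergence.* Condition on the design. Put

$$
d_i=\min\Big(a_0,\min_{k\ne i}|t_i-t_k|\Big),\qquad
\Phi_j=\big(\phi\{(t_k-t_i)/a_j\}\big)_{i,k},\qquad
\Psi_j=\big(\phi\{(t_k-t_i-t)/a_j\}\big)_{i,k}.
$$

Join two time points when their distance is less than $a_j$, and call the connected components clusters. The matrix $\Phi_j$ is block diagonal over clusters, and $\{i\}$ is a cluster exactly when $d_i\ge a_j$. Hence $\Phi_j\succeq\operatorname{diag}(1\{d_i\ge a_j\})$. For $s>0$, the covariance matrix $\Sigma_*$ of $\rho_*$ consequently satisfies $\Sigma_*\succeq\operatorname{diag}\{(d_i/2)^s\}$.

We share this diagonal part among the scales in $\mathcal J$. Put $\sigma=s$ if $s<3/2$, and $\sigma=5/4$ if $s=3/2$. Define

$$
\Omega_j=c_0\operatorname{diag}\big[(d_i/a_j)^\sigma1\{d_i\ge a_j\}\big],\qquad\Theta_j=\Phi_j+\Omega_j.
$$

For a small fixed $c_0$ we have $\sum_{j\in\mathcal J}a_j^s\Omega_j\preceq\Sigma_*$. This is immediate when $s<3/2$, including $s=0$. When $s=3/2$ it follows from $\sum_{a_j\le d_i}a_j^{1/4}\le Cd_i^{1/4}$. Therefore

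$$
\sum_{j\in\mathcal J}a_j^s\Theta_j\preceq2\Sigma_*.
$$

Under $\rho_0$, the data vector is thus distributed as a sum of independent $N(0,a_j^s\Theta_j)$ vectors, $j\in\mathcal J$, and an independent Gaussian remainder. Under $\rho_1$, the $j$th covariance matrix is increased by $\eta(\Psi_j+\Psi_j^{\mathsf T})$ and the remainder is unchanged. Revealing the summands cannot decrease the divergence. The spectral representation gives $\pm(\Psi_j+\Psi_j^{\mathsf T})\preceq2\Phi_j$, so (4.10) applies to each summand. Hence

$$
\mathcal K\le2\eta^2\sum_{j\in\mathcal J}a_j^{-2s}E\|\Theta_j^{-1/2}\Psi_j\Theta_j^{-1/2}\|_F^2.\tag{4.12}
$$

Fix $j$ and drop it from the notation. On the cluster containing $i$, the block of $\Theta$ is $\kappa_i^{-1}$ times the block of $\Phi$. Here $\kappa_i=\{1+c_0(d_i/a)^\sigma\}^{-1}$ for a singleton, and $\kappa_i=1$ otherwise. In either case

$$
\kappa_i\le C\min\{1,(a/d_i)^\sigma\}.
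$$

For clusters $A,B$, the matrix $\Phi_{AA}^{-1/2}\Psi_{AB}\Phi_{BB}^{-1/2}$ is the cross-covariance of two standardized vectors. They are obtained by sampling a process with covariance $\phi(\cdot/a)$ at $(t_i+t)_{i\in A}$ and at $(t_k)_{k\in B}$. The singular values of this matrix are therefore at most 1. Its rank is at most the number of nonzero entries of $\Psi_{AB}$. Summing over pairs of clusters,

$$
\|\Theta^{-1/2}\Psi\Theta^{-1/2}\|_F^2\le\sum_{i\ne k}\kappa_i\kappa_k1\{|t_k-t_i-t|<a\}.\tag{4.13}
$$

We now average over the design. Put $b=a_0/\nu$ and $f(u)=\min\{1,(a/|u|)^\sigma\}1\{|u|\le b\}$. If $|t_k-t_i-t|<a$, then $|t_k-t_i|>7a_0$, and so

$$
\kappa_i\le C\Big\{(a/b)^\sigma+\sum_{l\ne i,k}f(t_l-t_i)\Big\},
$$

and likewise for $\kappa_k$. No index $l$ contributes to both sums. As the time points are independent, with density at most $C/\lambda$,

$$
E(\kappa_i\kappa_k\mid t_i,t_k)\le C\Big\{(a/b)^\sigma+\nu\int f\Big\}^2\le CG(\nu a)^2,
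$$

provided $\nu a\le a_0/2$. Here $G(x)$ equals $x^\sigma$, $x\log(1/x)$ or $x$, according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. The expected number of pairs contributing to (4.13) is at most $C\lambda\nu^2a$. Thus, if $\nu a_j\le a_0/2$ for all $j\in\mathcal J$,

$$
\mathcal K\le C\eta^2\lambda\nu^2\sum_{j\in\mathcal J}a_j^{1-2s}G(\nu a_j)^2.\tag{4.14}
$$

*Step (viii): Choice of scales.* Suppose first that $s<3/2$. From (4.9) and $\delta^2>\lambda^{-1}$ we have $\nu^2h_*\le1$ and $h_*>\lambda^{-1/(2\beta)}$. In particular, $\nu h_*\le h_*^{1/2}\to0$. Take $\mathcal J=\{j\}$ with $a=a_j\in(h_*/2,h_*]$, and $\eta=c_1a^\beta$ with $c_1\le1/4$. Then (4.11) holds, and $\log\{1/(\nu a)\}\le C\log\lambda$. In the three cases of (4.9), the right-hand side of (4.14) is at most $Cc_1^2$ times

$$
\lambda\nu^{2+2s}a^{2\beta+1},\qquad\lambda\nu^4a^{2\beta+1}\log^2\lambda,\qquad\lambda\nu^4a^{2\beta+3-2s},
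$$

respectively. Each of these is at most 1. Hence $\mathcal K\le1/2$ for small $c_1$, while $\rho_1(t)-\rho_0(t)=\eta\ge c\delta$.

Suppose next that $s=3/2$, so that $\nu^4<\log\lambda$. Take

$$
\mathcal J=\{j:\lambda^{-1/(4\beta)}\le a_j\le\lambda^{-1/(8\beta)}\},\qquad\eta=c_1(\lambda\nu^4|\mathcal J|)^{-1/2}.
$$

Then $|\mathcal J|\asymp\log\lambda$ and $\max_{j\in\mathcal J}\nu a_j\to0$. The left-hand side of (4.11) is $O(\lambda^{-1/4}\log^{1/2}\lambda)$. By (4.14), $\mathcal K\le C\eta^2\lambda\nu^4|\mathcal J|=Cc_1^2$, which is at most $1/2$ for small $c_1$. Finally, $\rho_1(t)-\rho_0(t)=\eta|\mathcal J|\ge c\delta$. This completes the proof of (3.5). $\square$

### 4.2. Proof of Theorem 3.2

Since $\rho\in\mathcal P$, (2.3) gives

$$
\|\widetilde\rho-\rho\|_{[0,T]}\le2\|\widehat\rho-\rho\|_{[0,T]}+n^{-1}.
$$

By (3.8) and (4.1)–(4.4), together with the bound on $h^\beta$ in (4.8), it suffices to prove under $P_0$ that

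$$
E\sup_{0\le t\le T}|D(t)|\le C(\lambda^{-1/2}+n^\varepsilon\delta).\tag{4.15}
$$

We use the time units of Step (iii), so that the lag $\tau$ ranges over $[0,\nu T]$.

By (2.2), $\widehat X$ is a combination of at most $2J$ terms $Y_e$, with coefficients in $[0,1]$. Attach to each term the numbers

$$
(A_e,b_e,\zeta_e)=\begin{cases}(1,1,1),&Y_e=Y_0,\\(z_j,\ z_k,\ \nu^{-s/2}z_j^{s/2}),&Y_e=Y_{jk}.\end{cases}
$$

Fix a term $Y_e$ computed from $\Pi_1$ and a term $Y_f$ computed from $\Pi_2$. Put

$$
\xi_i=\int_{i-1}^iY_e(x)Y_f(x+\tau)\,dx,\qquad D_{ef}(\tau)=\ell^{-1}\sum_{i=1}^\ell\{\xi_i-E(\xi_i\mid X)\},
$$

and $w=A_eA_f\max(b_e,b_f)$.

The variable $\xi_i$ is a sum over points $u,v\in\Pi_1$ and $u',v'\in\Pi_2$ for which $u,v,u'-\tau,v'-\tau\in[i-1,i+1]$ and

$$
0<v-u\le A_e,\qquad0<v'-u'\le A_f,\qquad|u'-\tau-u|\le\max(b_e,b_f).
$$

Each summand is a product of two increments, with a coefficient bounded by

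$$
C\min(b_e,b_f)/(A_eb_eA_fb_f)=C/w.
$$

For a term $Y_0$, the point $v$ or $v'$ is absent and a value of $X$ replaces the increment.

Let $N_i$ be the number of these tuples. It is at most the fourth power of the total number of Poisson points in two intervals of length 2. Writing $N_i^q$ as the sum of $N_i^{q-1}$ over tuples and applying the Mecke formula, we get $EN_i^q\le C_qw$ for every $q\ge1$.

For $q\ge2$, condition (3.7) gives

$$
\theta_i:=\{E(|\xi_i|^q\mid\Pi_1,\Pi_2)\}^{1/q}\le C\zeta_e\zeta_fN_i/w.
$$

We have $E|\xi_i|^q=E\theta_i^q$. Minkowski's integral inequality gives $\|E(\xi_i^2\mid X)\|_{q/2}\le E\theta_i^2$.

Rosenthal's inequality [Hall and Heyde (1980), page 23] states that independent centred variables $\eta_i$ satisfy

$$
E\Big|\sum\eta_i\Big|^q\le C_q\Big\{\Big(\sum E\eta_i^2\Big)^{q/2}+\sum E|\eta_i|^q\Big\}.
$$

Apply it conditionally on $X$, separately to even and odd $i$, and then take expectations. We obtain

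$$
\|D_{ef}(\tau)\|_q\le CB_{ef},\qquad B_{ef}=\zeta_e\zeta_f\{(nw)^{-1/2}+(nw)^{-1+1/q}\}.
$$

Differentiation in $\tau$ acts only on the kernels. It does not enlarge their supports, and multiplies the bound on the coefficients by at most $C/b_f$. Hence $\|D_{ef}'(\tau)\|_q\le CB_{ef}/b_f$. Now

$$
\sup_{[0,\nu T]}|D_{ef}|^q\le(\nu T)^{-1}\int_0^{\nu T}|D_{ef}|^q+q\int_0^{\nu T}|D_{ef}|^{q-1}|D_{ef}'|,
$$

and so, by Hölder's inequality,

$$
E\sup_{[0,\nu T]}|D_{ef}|\le C(\nu/b_f)^{1/q}B_{ef}.\tag{4.16}
$$

Suppose first that $s>3/2$. Label $Y_0$ by $0$ and $Y_{j-1,j}$ by $j$. For a pair of terms with labels $j\le k$ we have $w\asymp z_j^2z_k$, and $nw\ge c$ because $z\asymp n^{-1/3}$. Therefore

$$
B_{ef}\le Cn^{-1/2}z_j^{s/2-1}z_k^{(s-1)/2}\le Cn^{-1/2}z_k^{s-3/2}.
$$

Choose $q\ge2$ with $1/q<s-3/2$. Summing (4.16) gives

$$
E\sup|D|\le C\nu^{1/q}n^{-1/2}\sum_{k\ge0}(k+1)z_k^{s-3/2-1/q}\le C\lambda^{-1/2},
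$$

which is (4.15).

Suppose now that $s\le3/2$. Since $\beta\ge s$, we have $\nu h_*\ge n^{-1/(2s+1)}$ when $s<1$, and $\nu h_*\ge(n\log^2n)^{-1/3}$ when $s\ge1$. In the first case $w\ge z$, and in the second $w\ge z^3$. As $z\ge c\min(1,\nu h_*)$, it follows that

$$
z\ge c/n,\qquad J\le C\log n,\qquad nw\ge c/\log^2n.
$$

The ratio $\zeta_e^2/A_e$ equals 1 for $Y_0$. For the other terms it equals $\nu^{-s}$ if $s\le1$, and is at most $C\nu^{-s}b_e^{s-1}$ if $s>1$. Consequently $\zeta_e^2\zeta_f^2/(nw)\le C/n$ if either term is $Y_0$. Otherwise, by (4.8),

$$
\zeta_e^2\zeta_f^2/(nw)\le CJ^2n^{-1}\nu^{-2s}V_0\le CJ^2(n^{-1}+\delta^2).
$$

Thus $B_{ef}\le C(n^{-1/2}+\delta)\log^2n$ for all $e,f$. Summing (4.16), with $q$ sufficiently large,

$$
E\sup|D|\le Cn^{2/q}(\log n)^4(n^{-1/2}+\delta)\le Cn^\varepsilon(n^{-1/2}+\delta).
$$

If $\nu\ge n^{2\varepsilon}$, then $n^{\varepsilon-1/2}\le\lambda^{-1/2}$. If $\nu<n^{2\varepsilon}$, then (1.1) gives

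$$
\delta\ge(\lambda\nu^4\log^2\lambda)^{-1/2}\ge n^{-1/2-3\varepsilon}/\log n,
$$

so that $n^{\varepsilon-1/2}\le Cn^{5\varepsilon}\delta$. Replacing $\varepsilon$ by $\varepsilon/5$ proves (4.15), and hence (3.9).

For the last assertion of the theorem, note that in that case both $\rho$ and $\widetilde\rho$ vanish outside $[-T,T]$. $\square$
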